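# A Short Proof of the Error Bound for Constrained Gaussian Variational Estimation in Multidimensional Item Response Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian variational EM (GVEM) method fits multidimensional item response models by maximizing a closed-form lower bound on the marginal log-likelihood. Its main guarantee, due to Cho, Wang, Zhang, and Xu (2021), is a Frobenius error bound for the two-parameter logistic model with bounded true parameters. We give a short proof whose only outside ingredient is Hoeffding's inequality. Because the variational bound is quadratic in each logit, a Gaussian logit can be exchanged for a bounded two-point variable, and one Taylor expansion then suffices. We prove the inequality as printed when the fitted loadings obey the same bound as the true ones. We prove the sharper squared-error form, for a fixed number of traits, when the intercepts and variational means are bounded as well. Counterexamples with many more items than respondents show that the first result needs the bound on the loadings and the second needs the bound on the means.

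**Keywords:** Multidimensional IRT, Variational Inference, Consistency

## 1 Introduction

Large assessments often measure several abilities at once, and multidimensional item response theory is the usual framework for analyzing them. Its marginal likelihood is costly to evaluate, which makes variational approximations attractive and raises the question of how much accuracy they give up. The aim of this paper is an elementary proof of the error bound that Cho, Wang, Zhang, and Xu (2021) state for their Gaussian variational EM (GVEM) estimator.

In the multidimensional two-parameter logistic (M2PL) model, $N$ respondents answer $J$ binary items. Given the abilities $\theta_i\in\mathbb R^K$, the responses are independent with

$$
P(Y_{ij}=1\mid\theta_i)=\frac{e^{m_{ij}}}{1+e^{m_{ij}}},\qquad m_{ij}=\alpha_j^\top\theta_i-b_j. \tag{1}
$$

Let $\Theta$ and $A$ have rows $\theta_i^\top$ and $\alpha_j^\top$, and write $b=(b_j)$ and $M=(m_{ij})$. Stars mark true values and hats mark estimates. Theorem 1 of Cho et al. takes $K$ fixed and assumes $\|\theta_i^*\|^2\le C$ and $\|\alpha_j^*\|^2\le C$. It asserts that, with probability at least $1-C_1/(N+J)$,

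$$
\frac1{NJ}E_{\hat q}\|\hat\Theta\hat A^\top-\Theta^*A^{*\top}\|_F\le C_2Ce^C\sqrt{\frac{N+J}{NJ}}\sqrt{1+\frac{\log(N+J)}{N+J}}. \tag{2}
$$

Here $C_1,C_2$ are absolute constants, and the rows of $\hat\Theta$ are drawn from the fitted variational densities $\hat q_i$.

Two points in this statement need care. First, it does not name the set over which the variational bound is maximized. Some restriction is required, because (2) fails for the unrestricted maximizer (Proposition 1). Second, the norm is not squared, so even the zero matrix achieves the rate in (2). Consistency is expressed by the squared norm, as in the parallel theorem of Chen, Li, and Zhang (2019) for joint maximum likelihood. We therefore prove both forms. For (2) we restrict only the loadings. For the squared form we also bound the intercepts and the variational means, much as Chen et al. bound their item and person parameters.

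By their Remark 3, Cho et al. follow the argument of Davenport, Plan, van den Berg, and Wootters (2014) and Chen et al. (2019). (Their supplement was not available to us, so our comparison rests on that remark.) That argument has three stages: (i) the parameters are placed in a nuclear norm ball; (ii) the log-likelihood is controlled uniformly on the ball by symmetrization, contraction, and a moment bound for the spectral norm of a random matrix; (iii) Kullback–Leibler (KL) divergence is converted to Hellinger distance and then to Frobenius distance. Bhaskar and Javanmard (2015) and Chen and Li (2022) obtain faster rates for likelihood estimators by using the curvature of the log-likelihood directly, but they also import a spectral norm theorem. All of these Frobenius bounds require bounded logits, whereas the logits under $\hat q$ are Gaussian. In a related matrix completion problem, Alquier and Ridgway (2020) obtain a Frobenius bound by clipping the variational draws. Recently, Cui and Xu (2026) developed asymptotic theory for the exact marginal likelihood estimator, also over a restricted parameter set.

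The present proof uses no empirical process theory, random matrix theory, or clipping. Three of its ideas are borrowed. Comparison with a narrow Gaussian centered at the truth is standard in variational theory (Alquier & Ridgway, 2020). The Taylor expansion is used as in Bhaskar and Javanmard (2015). The reduction to sign vectors comes from work on the max-norm (Srebro & Shraibman, 2005; Cai & Zhou, 2013). What joins them is the replacement of each Gaussian logit by a two-point variable with the same first two moments. Moment matching is classical (Karlin & Studden, 1966), although we have not seen it used for this purpose.

Section 2 defines the GVEM objective. Section 3 states and proves the error bounds. Section 4 shows why the constraints are present, and Section 5 concludes. The Supplementary Material proves the counterexamples, which the main proof does not use.

## 2 Gaussian Variational EM (GVEM)

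The log-likelihood of a response $y\in\{0,1\}$ at logit $x$ is

$$
\ell(y,x)=yx-\log(1+e^x)=(y-\tfrac12)x-g(x^2),\qquad g(s)=\log\{2\cosh(\sqrt s/2)\}.
$$

Put $\eta(\xi)=g'(\xi^2)=\tanh(\xi/2)/(4\xi)$ for $\xi\ge0$, with $\eta(0)=1/8$. This function is positive, and it decreases because $\tanh$ is concave on $[0,\infty)$. Hence $g$ lies below its tangent at $\xi^2$, which gives the bound of Jaakkola and Jordan (2000):

$$
h(y,x,\xi):=(y-\tfrac12)x-g(\xi^2)-\eta(\xi)(x^2-\xi^2)\le\ell(y,x)\le0. \tag{3}
$$

The first inequality is an equality at $\xi=|x|$.

Let $\phi=N(0,I_K)$ be the population distribution of the abilities; correlated traits are treated in Remark 4. For Gaussian densities $q_i=N(\mu_i,\Sigma_i)$, the GVEM objective is

$$
L(A,b,q,\xi)=\sum_{i,j}E_{q_i}h(Y_{ij},m_{ij},\xi_{ij})-\sum_iKL(q_i\|\phi), \tag{4}
$$

where

$$
KL(q_i\|\phi)=\tfrac12\big(\|\mu_i\|^2+\operatorname{tr}\Sigma_i-K-\log\det\Sigma_i\big)\ge\tfrac12\|\mu_i\|^2. \tag{5}
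$$

The updates (7)–(11) of Cho et al. are coordinate ascent steps for (4). We never constrain $\xi_{ij}$ or $\Sigma_i$. Setting the derivative in $\Sigma_i$ to zero therefore shows that every maximizer has

$$
\hat\Sigma_i=\Big(I_K+2\sum_j\eta(\hat\xi_{ij})\hat\alpha_j\hat\alpha_j^\top\Big)^{-1}\preceq I_K. \tag{6}
$$

A maximizer exists whenever $(A,b)$ ranges over a compact set and the means over a closed set. Indeed, the best $\xi_{ij}^2$ is $E_{q_i}m_{ij}^2$, the first sum in (4) is then continuous and nonpositive, and (5) has compact sublevel sets.

## 3 Error Bounds for the M2PL Model

### 3.1 Theoretical Properties

As in Cho et al., the true parameters are deterministic, and probabilities refer to the responses. We assume

**(A1).** $\|\theta_i^*\|^2\le C$ and $\|\alpha_j^*\|^2\le C$ for all $i,j$.

Enlarging $C$ preserves (A1), so we take $C\ge1$ throughout. For $0\le D\le\infty$, consider two constraints on the estimator:

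**(C1).** $\|\alpha_j\|^2\le C$ and $|b_j|\le D$ for all $j$.

**(C2).** $\|\mu_i\|^2\le C$ for all $i$.

The choice $D=\infty$ leaves the intercepts free, and $D=0$ gives the model without intercepts.

**Theorem 1** *Assume (A1) with $C\ge1$.*

*(a) Let $0\le D\le\infty$. For every response matrix, every maximizer of $L$ subject to (C1), with or without (C2), satisfies*

$$
\frac1{NJ}E_{\hat q}\|\hat\Theta\hat A^\top-\Theta^*A^{*\top}\|_F\le\frac{3C}{\sqrt N}.
$$

*In particular, (2) holds with $C_2=3$ and probability one.*

*(b) Let $D<\infty$ and $|b_j^*|\le D$ for all $j$. With probability at least $1-e^{-(N+J)}$, every maximizer of $L$ subject to (C1) and (C2) satisfies*

$$
\frac1{NJ}E_{\hat q}\|\hat M-M^*\|_F^2\le40\,(KC+D)\,e^{C+D}\sqrt{\frac{N+J}{NJ}}, \tag{7}
$$

*where $\hat M=\hat\Theta\hat A^\top-\mathbf 1\hat b^\top$. For $D=0$ this gives (2) with the norm squared, $C_1=1$ and $C_2=40K$.*

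### 3.2 Proof Details

Write $\hat L$ for the maximum of $L$, and $E$ for $E_{\hat q}$. We begin with part (b), which takes three steps. Set

$$
\ell^*=\sum_{i,j}\ell(Y_{ij},m^*_{ij}),\qquad W_{ij}=Y_{ij}-P(Y_{ij}=1),\qquad t=\sqrt{NJ(N+J)},\qquad R=C+D+\tfrac12 .
$$

**Lower bound on $\hat L$.** Evaluate $L$ at the feasible point given by $A^*$, $b^*$, $q_i=N(\theta_i^*,I_K/J)$ and $\xi_{ij}=|m_{ij}^*|$. There the $(i,j)$ term of (4) equals $\ell(Y_{ij},m^*_{ij})-\eta(\xi_{ij})\|\alpha_j^*\|^2/J$, and each KL term is at most $(C+K\log J)/2$. Since $\eta\le1/8$ and $1+\log\sqrt J\le\sqrt J$,

$$
\hat L\ge\ell^*-N\big(\tfrac58C+K\log\sqrt J\big)\ge\ell^*-KCN\sqrt J\ge\ell^*-KCt. \tag{8}
$$

**Upper bound on $\hat L$.** Fix $(i,j)$ and let $r=(E\hat m_{ij}^2)^{1/2}$. By (C1), (C2) and (6), $r^2\le(C+D)^2+C\le R^2$. Since $|E\hat m_{ij}|\le r$, there is a random variable $Z$ with values in $\{-r,r\}$ and mean $E\hat m_{ij}$. Thus $|Z|\le R$, and $Z$ has the same first two moments as $\hat m_{ij}$.

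On $[-R,R]$ we have $-\partial_x^2\ell=e^{-|x|}/(1+e^{-|x|})^2\ge e^{-R}/4$. Also $|m^*_{ij}|\le R$ and $\partial_x\ell(Y_{ij},m^*_{ij})=W_{ij}$. By (3) and Taylor's theorem,

$$
h(Y_{ij},Z,\hat\xi_{ij})\le\ell(Y_{ij},Z)\le\ell(Y_{ij},m^*_{ij})+W_{ij}(Z-m^*_{ij})-\frac{e^{-R}}8(Z-m^*_{ij})^2.
$$

The two outer expressions are quadratic polynomials in $Z$, so their expectations do not change when $Z$ is replaced by $\hat m_{ij}$. Sum over $(i,j)$ and drop the KL terms, which only lower $L$. With $\langle\cdot,\cdot\rangle$ the entrywise inner product, this gives

$$
\hat L\le\ell^*+\langle W,E\hat M-M^*\rangle-\frac{e^{-R}}8E\|\hat M-M^*\|_F^2. \tag{9}
$$

**The noise term.** Hoeffding's (1963) inequality states that a sum of $n$ independent centered variables, each confined to an interval of length one, exceeds $t>0$ with probability at most $e^{-2t^2/n}$. Apply it with $n=NJ$ to $u^\top Wv$, for each $u\in\{\pm1\}^N$ and $v\in\{\pm1\}^J$. Outside an event of probability at most $2^{N+J}e^{-2(N+J)}\le e^{-(N+J)}$, all these sums are at most $t$. A bilinear form on a product of cubes is maximized at a pair of vertices, so

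$$
|u^\top Wv|\le t\,\|u\|_\infty\|v\|_\infty\qquad\text{for all }u\in\mathbb R^N,\ v\in\mathbb R^J. \tag{10}
$$

Each of $E\hat M$ and $M^*$ is a sum of $K+1$ matrices $uv^\top$. There is one for each trait, with $\|u\|_\infty\|v\|_\infty\le C$, and one for the intercepts, with $\|u\|_\infty\|v\|_\infty\le D$. Hence $\langle W,E\hat M-M^*\rangle\le2(KC+D)t$. Combining this with (8) and (9),

$$
E\|\hat M-M^*\|_F^2\le24e^R(KC+D)t.
$$

Since $24\sqrt e<40$, dividing by $NJ$ proves (b).

**The unsquared bound.** For part (a), the point $A=0$, $b=0$, $q_i=\phi$, $\xi=0$ is feasible and has $L=-NJ\log2$. By (3) and (5), $\hat L\le-\frac12\sum_i\|\hat\mu_i\|^2$, so $\sum_i\|\hat\mu_i\|^2\le2NJ$. Then (C1) and (6) give

$$
E\|\hat\Theta\hat A^\top\|_F^2\le CJ\sum_i(\|\hat\mu_i\|^2+1)\le3CNJ^2.
$$

By (A1), $\|\Theta^*A^{*\top}\|_F\le C\sqrt{NJ}$. The triangle and Jensen inequalities bound the expected error by $J\sqrt{3CN}+C\sqrt{NJ}\le3CJ\sqrt N$, which proves (a). ∎

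**Remark 1** *The event (10) does not involve $C$ or $D$. An unrestricted maximizer of $L$ is also a restricted one once $C$ and $D$ are enlarged to cover its fitted loadings, means and intercepts. So (7) holds for it too, with the same probability and with these data-dependent values of $C$ and $D$.*

**Remark 2** *Centering the columns removes the intercepts and cannot increase the Frobenius norm. For $D>0$, (7) therefore also bounds the column-centered version of $\hat\Theta\hat A^\top-\Theta^*A^{*\top}$. Some such normalization is unavoidable, since a common shift of the $\theta_i^*$ can be absorbed into the $b_j^*$.*

**Remark 3** *For fixed $K$ and large $J$, the constant in (7) can be made independent of $K$ at the cost of one citation. By Grothendieck's inequality, whose constant is below 2 (Krivine, 1979), (10) implies $|\sum_{i,j}W_{ij}x_i^\top y_j|\le2t$ for all vectors $x_i,y_j$ of Euclidean norm at most one. The noise term is then at most $(4C+2D)t$. By the first inequality in (8), $40(KC+D)$ may be replaced by $70(C+D)$ whenever $K\log J\le\sqrt J$.*

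**Remark 4** *In a confirmatory analysis, $A$ has prescribed zeros that $A^*$ respects, and $\phi=N(0,\Sigma_\theta)$ with $\Sigma_\theta$ optimized over positive definite correlation matrices. Both comparison points above remain feasible with $\Sigma_\theta=I_K$. At a maximizer, $\hat\Sigma_i\preceq\hat\Sigma_\theta\preceq KI_K$, and each KL term is at least $\|\hat\mu_i\|^2/(2K)$. The same proof with $R=C+D+K/2$ gives Theorem 1 with $3\sqrt K$ and $24e^{K/2}$ in place of $3$ and $40$.*

## 4 GVEM without Parameter Constraints

Chen et al. (2019) constrain the joint likelihood because perfect response patterns send its maximizer to infinity. One might hope that the KL term in (4) makes constraints unnecessary for GVEM. The next result shows that it does not, even with a single trait.

**Proposition 1** *Let $K=1$ and $b=b^*=0$, and assume (A1) with a fixed $C\ge1$. Maximize $L$ without (C2), hold $N$ fixed, and let $J\to\infty$. In both cases below a maximizer exists, and the conclusion holds for any choice of maximizer.*

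*(i) If $N=2$ and the loadings are unrestricted, the left side of (2) tends to infinity in probability.*

*(ii) For every $N$, with or without the constraint $\alpha_j^2\le C$, the left side of (7) tends to infinity in probability. It therefore also does so along some sequence with $N,J\to\infty$.*

The proof is in the Supplementary Material. The right sides of (2) and (7) stay bounded in these limits. Hence the bound on the loadings cannot be deleted from Theorem 1(a), and (C2) cannot be deleted from Theorem 1(b).

## 5 Discussions

Under the stated parameter bounds, the GVEM error bound follows from one comparison point, one scalar Taylor expansion, and a union bound over sign vectors. The quadratic form of (3), introduced to obtain closed-form updates, also disposes of the Gaussian tails in the analysis. The proof removes the logarithmic factor from (2) and makes the failure probability exponentially small.

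Two questions are not addressed here. The examples in Section 4 have $J$ much larger than $N$, so they leave open whether the unrestricted estimator is consistent when the two grow at comparable rates. In addition, Theorem 1, like the original theorem, concerns maximizers of the variational bound. It does not show that the GVEM iterations find one.

## Supplementary Material: Proof of Proposition 1

Here $\mu\in\mathbb R^N$ and $\alpha\in\mathbb R^J$. Implied constants depend only on $N$ and $C$, and $J$ is large.

**Existence.** Since $g(r^2)\ge r/2$, the $(i,j)$ term of (4), after optimizing $\xi_{ij}$, is at most

$$
-\tfrac12|\alpha_j|\Big(\sqrt{\mu_i^2+\Sigma_i}-|\mu_i|\Big).
$$

On the nonempty set where $L\ge-NJ\log2$, (5) confines each $(\mu_i,\Sigma_i)$ to a compact subset of $\mathbb R\times(0,\infty)$. The display then bounds $\alpha$, so the maximum is attained.

**A comparison inequality.** Put $s_{ij}=2Y_{ij}-1$. Call $s_{ij}\mu_i\alpha_j$ the *margin* of entry $(i,j)$ and $\log(1+e^{-s_{ij}\mu_i\alpha_j})$ its *loss*. Let $\Lambda(\mu,\alpha)$ be the total loss. By (3), (5) and the concavity of $\ell$,

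$$
\hat L\le-\Lambda(\hat\mu,\hat\alpha)-\tfrac12\|\hat\mu\|^2.
$$

For any feasible $(\mu,\alpha)$, evaluate $L$ at $\Sigma_i=(1+\|\alpha\|^2/4)^{-1}$ and $\xi_{ij}=|\mu_i\alpha_j|$, and use $\eta\le1/8$. Comparison with $\hat L$ gives

$$
\Lambda(\hat\mu,\hat\alpha)\le\Lambda(\mu,\alpha)+\tfrac12\big(\|\mu\|^2-\|\hat\mu\|^2\big)+\tfrac N2\log\big(1+\|\alpha\|^2/4\big). \tag{S1}
$$

Each column of $Y$ shows any given pattern with probability at least $2c:=(1+e^C)^{-N}$. By Hoeffding's inequality, with probability tending to one, each of the $2^N$ patterns occurs in at least $cJ$ columns. We work on this event. By Jensen's inequality and $\|M^*\|_F=O(\sqrt J)$, it suffices to show that $\|\hat\mu\hat\alpha^\top\|_F\gtrsim J^{3/2}/\log J$ in case (i), and that $\|\hat\mu\hat\alpha^\top\|_F\gtrsim\sqrt J\log J$ in case (ii).

**Part (i).** Split the columns into two classes by the value of $s_{1j}s_{2j}$. Let $n\ge cJ$ be the size of the smaller class and $\sigma$ the value on the larger one, breaking a tie arbitrarily. Take $\mu=(1,\sigma/J)$, with $\alpha_j=s_{1j}J^2$ on the larger class and $\alpha_j=s_{1j}\log J$ on the smaller. The column losses are at most $2e^{-J}$ and $\log2+(1+\log J)/J$, respectively. By (S1),

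$$
\Lambda(\hat\mu,\hat\alpha)\le n\log2+O(\log J). \tag{S2}
$$

In particular $\hat\mu\ne0$. Label the rows so that $|\hat\mu_1|\ge|\hat\mu_2|$, and put $\rho=|\hat\mu_2/\hat\mu_1|$.

On one of the two classes, $s_{1j}s_{2j}\hat\mu_1\hat\mu_2\le0$. With $z=|\hat\mu_1\hat\alpha_j|$, a column in that class has margins $(z,-\rho z)$ or $(-z,\rho z)$. The loss of the second pair exceeds that of the first by $(1-\rho)z\ge0$. The column therefore has loss at least

$$
\log(1+e^{-z})+\log(1+e^{\rho z})\ge\log(1+e^{-z})+\log2+\frac{\rho z}2\ge\log2+\frac\rho4,
$$

where the last step follows by treating $z\le1$ and $z>1$ separately.

Both classes have at least $n$ columns. So (S2) shows that $\rho=O(\log J/J)$ and that the other class has total loss $O(\log J)$. An entry with $|\hat\mu_2\hat\alpha_j|<1$ has loss above $1/4$. Thus at least $cJ-O(\log J)$ columns have $|\hat\mu_2\hat\alpha_j|\ge1$. Consequently $\rho>0$, and these columns have $|\hat\mu_1\hat\alpha_j|\ge1/\rho\gtrsim J/\log J$. This proves (i).

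**Part (ii).** We may assume $\|\hat\mu\hat\alpha^\top\|_F\le J$, since otherwise the required bound holds. Write $\hat\mu\hat\alpha^\top=\mu a^\top$, where

$$
|\mu_k|\ge\log J\ \text{ for some }k,\qquad\|\mu\|^2\le\|\hat\mu\|^2+N\log^2J,\qquad|a_j|\le|\hat\alpha_j|\ \text{ for all }j.
$$

To achieve this, scale $\hat\mu$ up and $\hat\alpha$ down if necessary. If $\hat\mu=0$, take $\mu=(\log J,0,\dots,0)$ and $a=0$. In either case $\|a\|\le J$.

Let $S$ be the set of columns with $s_{ij}\mu_i\ge0$ for all $i$, so that $|S|\ge cJ$. Put $\alpha_j=\max(a_j,1)$ on $S$ and $\alpha_j=a_j$ elsewhere. This choice is feasible because $C\ge1$. It increases no loss, and it leaves each entry $(k,j)$ with $j\in S$ a loss of at most $1/J$.

By (S1), the losses of these entries at $(\hat\mu,\hat\alpha)$ sum to $O(\log^2J)$. At least half of them are therefore $O(\log^2J/J)$, which forces $|\hat\mu_k\hat\alpha_j|\ge\frac12\log J$. This gives $\|\hat\mu\hat\alpha^\top\|_F\gtrsim\sqrt J\log J$.

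Finally, for each $N$ choose $J_N\ge N$ so large that the left side of (7) exceeds $N$ with probability at least $1-1/N$. This gives the required sequence. ∎
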